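\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\capa}{{\sf Cap}}
\newcommand{\gap}{{\rm Gap}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\sA}{{\sf A}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Exact Capacity of Locally Recoverable Codes\\ with Availability at Large Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A code has locality $r$ and availability $t$ if every coordinate can be computed from each of $t$ disjoint sets of at most $r$ other coordinates. We study the capacity of such binary codes, linear or not, over input-symmetric discrete memoryless channels with positive transition probabilities. For fixed $t\ge2$ and all sufficiently large $r$, we determine it exactly in two noise regimes. On the binary symmetric channel with crossover probability $0.0918\le p<1/2$, it is given by a density evolution formula. For $0<p\le0.0548$ and $t\mid r(r+1)$, it is attained by concatenation with the code of a Steiner system, which gives a closed form for $t=2$. In the remaining cases we find the gap to Shannon capacity asymptotically in $r$, but not exactly.
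\end{abstract}

\section{Introduction}

In a locally recoverable code (LRC), each coordinate can be computed from a few others \cite{GHSY}. A storage system that serves several requests for one symbol at the same time needs several disjoint ways of computing it. This property is called availability \cite{WZ,RPDV}.

\begin{definition}
A code $\mathcal C\subseteq\{\pm1\}^n$ has \emph{locality} $r$ and \emph{availability} $t$ if for every $i\in[n]$ there are $t$ disjoint \emph{repair sets} $R\subseteq[n]\setminus\{i\}$, each of size at most $r$, such that on $\mathcal C$ the $i$th coordinate is a function of the coordinates in $R$. We call $R\cup\{i\}$ a \emph{group} of $i$.
\end{definition}

The repair functions are arbitrary, and a group of $i$ need not be a group of its other members. Work on these codes has concentrated on rate and minimum distance \cite{TBF,WZL,PLK,KC}. Less is known about random noise. Mazumdar, Chandar and Wornell \cite{MCW} showed that locality must grow as the rate approaches the capacity of the erasure channel. Mazumdar \cite{Maz} determined the capacity of LRCs on that channel for $t=1$, bounded it on other symmetric channels, and asked how it changes when several disjoint repair sets are required. Ly, Soljanin and Whiting \cite{LSW} bounded the error probability of majority-logic decoding for linear codes with availability. For linear codes, lower bounds on the gap to capacity go back to Gallager's syndrome argument \cite{Gal}. We know of no earlier exact capacity for $t\ge2$ on the channels considered here.

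In this paper we answer Mazumdar's question for large locality. Throughout, $W$ is a binary-input symmetric discrete memoryless channel with nonzero capacity and positive transition probabilities. This includes BSC($p$) for $0<p<1/2$, and excludes the erasure channel. Let $\capa(W,r,t)$ be the supremum of the rates, in nats, at which codes with locality $r$ and availability $t$ achieve vanishing error probability. Put
\[
\gap(W,r,t)\equiv\capa(W)-\capa(W,r,t).
\]
The general result is Theorem~\ref{thm:main}, and Table~\ref{tab} shows what it says for the BSC. The number $B$ is defined by density evolution in \eqref{eq:B}. In every row the gap is $(1+o(1))\,t(1-2p)^{2r+2}/(2r+2)$ as $r\to\infty$.

\begin{table}[ht]
\centering
\caption{The gap on BSC($p$) for fixed $t\ge2$ and $r\ge r_0(p,t)$. Here $p_3\approx0.05488$ and $p_\infty=(1-\sqrt{2/3})/2\approx0.09175$.\label{tab}}
\begin{tabular}{|c|c|c|}
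\hline
\textbf{Range} & \textbf{Gap} & \textbf{Optimal inner codes}\\ \hline\hline
$p_\infty<p<1/2$ & exactly $B$ & LDPC codes of growing girth\\ \hline
$p_3\le p<p_\infty$ & less than $B$ & not determined\\ \hline
$0<p<p_3$, $t\mid r(r+1)$ & exactly \eqref{eq:steiner} & a Steiner system\\ \hline
\end{tabular}
\end{table}

The main difficulty is the converse. With $\epsilon=(1-2p)^{2r+2}$, the gap has order $\epsilon/r$, while competing linear codes differ only at order $\epsilon^3$ and beyond. An exact answer must exclude any gain, however small, from nonlinear repair functions, nonuniform inputs or irregular repair sets. We show that the noisy outputs in any repair set can simulate a noisy parity check, and that a departure from a parity check releases extra information in proportion to its size. This extra information pays for every error made in comparing the code with a regular LDPC code. We then optimize over Tanner graphs. Each cycle has a cost, whose sign depends on the channel. At high noise every cycle hurts, while at low noise triangles help.

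Several tools come from elsewhere. Achievability uses concatenation as in \cite{Maz}. Cluster expansions were applied to LDPC codes by Kudekar and Macris \cite{KM}, who also expand over the dual code, and by Macris and Vuffray \cite{MV}, who prove the Bethe formula for random regular codes at high noise. Corrections to the Bethe formula were written as a sum over cycles, by replica and cavity methods, in \cite{LMPRR}, and the associated transfer matrix was diagonalized in \cite{LMR}. Section~\ref{sec:cyc} is a rigorous version of such a calculation, with errors uniform in the graph and the cycle length.

Section~\ref{sec:con} collects definitions. Section~\ref{sec:main} states the results and proves the converse and achievability bounds. Section~\ref{sec:cyc} computes the cost of a cycle.

\section{Some Coding Theoretic Concepts}\label{sec:con}

We fix $W$ and $t\ge2$, put $d=r+1$, and take $d$ large. Asymptotic notation refers to $d\to\infty$ and depends only on $W$ and $t$ unless we say otherwise. We write $x\lesssim y$ for $x\le e^{o(d)}y$. For a set $c$ of coordinates, $y_c=\prod_{j\in c}y_j$, while $y[c]$ is the tuple $(y_j)_{j\in c}$.

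\paragraph{The channel.} Replace each output by the posterior mean of a uniform input. Then $W(y|x)=\nu(y)(1+xy)$, where $\nu$ is a symmetric distribution on $[-\theta,\theta]$ and $0<\theta<1$. Put
\[
q_k=\int|y|^k\,d\nu,\qquad \epsilon=q_2^{\,d}.
\]
The magnitude $|Y|$ is independent of the input $X$. Given $|Y|$, the sign of $Y$ is $XZ$ for an independent sign $Z$ of mean $|Y|$. (We use a fair coin as the sign of $0$.) Also $\E[Y^k|X]=X^kq_{2\lceil k/2\rceil}$. We write $\E_+$ for expectation when all inputs are $+1$.

For a random input $X\in\{\pm1\}^n$, let $D(X)$ be the divergence of the output distribution from $\nu^n$. Then $I(X;Y)=n\capa(W)-D(X)$, and
\begin{equation}\label{eq:gap}
\gap(W,r,t)=\inf D(X)/n ,
\end{equation}
over all $n$ and all $X$ supported on a code with locality $r$ and availability $t$. One inequality is Fano's. For the other, treat $n$ channel uses as one symbol and use a random outer code.

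\paragraph{Tanner graphs.} A \emph{regular graph} $G$ has coordinates and checks. Each check is a set of $d$ coordinates, each coordinate lies in $t$ checks, and two checks share at most one coordinate. When $G$ is finite, $n$ and $N=tn/d$ are the numbers of coordinates and checks. The code $\{x:x_a=1\text{ for all checks }a\}$ has locality $r$ and availability $t$. The \emph{length} $|C|$ of a cycle $C$ is its number of checks. For a set $\lambda$ of checks, let $\partial\lambda$ be the set of coordinates lying in an odd number of them. These sets are the \emph{dual words}. For a uniform codeword, the output density with respect to $\nu^n$ is $\sum_cy_c$, summed over the distinct dual words. Its divergence is therefore
\[
D(G)=\E_+\ln\sum_cY_c .
\]
We call $G$ a \emph{Steiner system} if every two checks meet. The checks and coordinates are then the points and blocks of a design $S(2,t,N)$ with $N=1+(t-1)d$.

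\paragraph{Density evolution.} Let $a\oplus b=(a+b)/(1+ab)$ and $y\sim W(\cdot|+1)$. Starting from $m=0$, iterate the distributional recursion \cite{RU}
\[
x=y\oplus m_1\oplus\dots\oplus m_{t-1},\qquad m=x_1\cdots x_r ,
\]
where subscripts denote independent copies. Put $\theta_1=(1+\theta)/2$. For large $d$, induction gives $|m|\le\theta_1^r$ and $|x-y|=O(\theta_1^r)$, and on this range the recursion is a contraction in the supremum norm. With independent variables having the limiting laws, define the \emph{Bethe value}
\begin{equation}\label{eq:B}
B=\E\ln\frac{(1+y)\prod_{k=1}^t(1+m_k)+(1-y)\prod_{k=1}^t(1-m_k)}{2}-\frac{tr}{r+1}\,\E\ln(1+xm).
\end{equation}

\paragraph{Polymers.} Let $\xi=\xi(t)\in(0,1/2)$ be the constant chosen in Section~\ref{sec:ach}. An \emph{ordinary polymer} is a connected set $\lambda$ of checks with $|\partial\lambda|\ge\xi d|\lambda|$. Its \emph{support} is $\lambda$ and its \emph{word} is $\partial\lambda$. Since $|\partial\lambda|\ge|\lambda|(d+1-|\lambda|)$ for every $\lambda$, the word has size at least $2d-2$ unless $\lambda$ is a single check.

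A Steiner system is \emph{clean} if every nonempty dual word other than a check has size at least $1.4d$. On a clean Steiner system we also use \emph{exact polymers}. These are the nonempty dual words, each having all checks as its support.

A polymer \emph{covers} the coordinates of the checks in its support. Two polymers are \emph{compatible} if they cover disjoint sets. Given an activity for each polymer, the \emph{partition function} is the sum, over compatible families, of the product of their activities. Let $L(y)$ be the partition function in which a polymer with word $c$ has activity $y_c$. For exact polymers $\E_+\ln L=D(G)$. For ordinary polymers we define $\Psi(G)=\E_+\ln L$.

\begin{lemma}\label{lem:count}
There is $\tau=o(1)$, with $\tau\ge d^{-1/2}$, such that in either system at most $e^{\tau w}$ polymers with word size $w$ cover a given coordinate.
\end{lemma}
\begin{proof}
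At most $(etd)^k$ connected sets of $k$ checks contain a given check. This settles the ordinary case.

In a Steiner system there are at most $2^{td}$ words, so it suffices to show that $e^{o(d)}$ sets $\lambda$ have $|\partial\lambda|\le d^{3/2}$. We use a sampling argument in the style of \cite{KT}. All but $O(\sqrt d)$ checks $a$ have at most $d/3$ coordinates in $\partial\lambda$. For each $j\in a\setminus\partial\lambda$, the parity of $\lambda$ on the other $t-1$ checks through $j$ tells whether $a\in\lambda$. Put each check in a set $Q$ independently with probability $d^{-1/(2t)}$. Let $j\in a$ vote if its other $t-1$ checks lie in $Q$. For fixed $a$ these events are independent and have probability at least $d^{-1/2}$. By the Chernoff bound, for some $Q$ of size $o(d)$ the majority vote is right at all but $O(\sqrt d)$ checks. Thus $\lambda$ is determined by $Q$, $\lambda\cap Q$ and those exceptions.
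\end{proof}

A \emph{cluster} $\Gamma$ is a multiset of polymers whose incompatibility graph is connected. We use the Koteck\'y--Preiss theorem \cite{KP}, in the form of \cite[Theorem 5.4]{FV}. Suppose positive functions $z,a$ satisfy $\sum_{P'\text{ incompatible with }P}z(P')e^{a(P')}\le a(P)$ for all $P$. If the activities are bounded in modulus by $z$, then the logarithm of the partition function is the absolutely convergent sum over clusters of $\varphi(\Gamma)$ times the product of the activities. The coefficient $\varphi(\Gamma)$ depends only on the incompatibilities in $\Gamma$, and $\sum_{\Gamma\ni P}|\varphi(\Gamma)|\prod_{P'\in\Gamma}z(P')\le z(P)e^{a(P)}$.

A polymer with word size $w$ has $w\ge d$ and covers $O(dw)$ coordinates. By Lemma~\ref{lem:count}, the theorem applies with $z=e^{-3\tau w}\ge\theta^w$ and $a=\tau w$. Write $\|\Gamma\|$ for the sum of the word sizes and $y^\Gamma$ for the product of the monomials $y_c$. We obtain
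\begin{equation}\label{eq:KP}
\ln L=\sum_\Gamma\varphi(\Gamma)y^\Gamma,\qquad \sum_{\Gamma\text{ covers }j}|\varphi(\Gamma)|e^{-3\tau\|\Gamma\|}\le1 .
\end{equation}
If the words of $\Gamma$ together contain at least $l$ coordinates, then $0\le\E_+Y^\Gamma\le q_2^l\,\theta^{\max(\|\Gamma\|-2l,0)}$. Hence
\begin{equation}\label{eq:mom}
\sum_{\substack{\Gamma\text{ covers }j\\ \text{words contain}\ \ge l\ \text{coordinates}}}|\varphi(\Gamma)|\,\E_+Y^\Gamma\le(q_2e^{6\tau})^l .
\end{equation}
Finally, $L$ is positive, has mean one under $\nu^n$, and is invariant under multiplying $y$ by a codeword. Gibbs' inequality gives $D(G)\ge\Psi(G)$.

\section{LRC Capacity with Availability}\label{sec:main}

Define the channel constants
\begin{gather*}
\alpha=1-3q_2+2q_4,\qquad \beta=1-2q_2+q_4,\qquad \kappa=2q_2-\tfrac32q_4-\tfrac12q_2^2,\\
\omega_\ell=\ell\kappa\beta^{\ell-1}+\alpha^\ell-\tfrac12\beta^\ell\qquad(\ell\ge3).
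\end{gather*}
We have $\beta>0$ and $\kappa\ge2(\beta-\alpha)>0$. By Bernoulli's inequality, $\omega_\ell>0$ if $\ell$ is even or $\alpha+\beta\ge0$. If $\alpha+\beta<0$, then $\omega_\ell<0$ for all large odd $\ell$.

\begin{theorem}\label{thm:main}
Let $W$ be a binary-input symmetric discrete memoryless channel with nonzero capacity and positive transition probabilities, and let $t\ge2$. As $r\to\infty$,
\[
\gap(W,r,t)=(1+o(1))\frac{t\,q_2^{r+1}}{2(r+1)} .
\]
Moreover, the following hold for all $r\ge r_0(W,t)$.
\begin{enumerate}
\item[(a)] If $\alpha+\beta>0$, then $\gap(W,r,t)=B$.
\item[(b)] If $\omega_3<0$ and $t\mid r(r+1)$, then
\begin{equation}\label{eq:steiner}
\gap(W,r,t)=\min_G D(G)/n ,
\end{equation}
where $G$ ranges over the finitely many Steiner systems $S(2,t,1+(t-1)(r+1))$.
\item[(c)] If $\alpha+\beta<0$ and $g$ is the least $\ell$ with $\omega_\ell<0$, then $B-\gap(W,r,t)\ge q_2^{gr+o(r)}$. The exponent is exact if $\omega_\ell\ne0$ for $3\le\ell<g$.
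\end{enumerate}
\end{theorem}

\paragraph{Example.} On BSC($p$), put $\eta=(1-2p)^2$ and $x=\eta/(1-\eta)$. Then $q_2=\eta$, $q_4=\eta^2$, and $\omega_\ell/\beta^\ell=2\ell x+(1-x)^\ell-\frac12$. So (a) applies when $\eta<2/3$. Part (b) applies when $x^3-3x^2-3x>\frac12$, which defines $p_3$.

For $t=2$ the divisibility condition always holds. The only Steiner system is the complete graph on $N=r+2$ vertices, with the edges as coordinates. Its code is known to be rate optimal among linear codes without noise \cite{PLK,KC}. Let $K_k(j)$ be the coefficient of $z^k$ in $(1-z)^j(1+z)^{N-j}$. A given syndrome of weight $j$ has probability $\pi_j=2^{-N}\sum_kK_k(j)(1-2p)^{k(N-k)}$. Hence, for $p<p_3$ and large $r$,
\[
\gap({\rm BSC}(p),r,2)=\binom N2^{-1}\Big((N-1)\ln2+\sum_{j\text{ even}}\binom Nj\pi_j\ln\pi_j\Big).
\]

Theorem~\ref{thm:main} follows from the next three results, each valid for large $d$. The converse reduces arbitrary codes to regular graphs with no error term.

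\begin{theorem}\label{thm:conv}
Put $\Psi^*(G)=D(G)$ if $G$ is a Steiner system, and $\Psi^*(G)=\Psi(G)$ otherwise. Then $\gap(W,r,t)\ge\inf\Psi^*(G)/n$, over finite connected regular graphs $G$.
\end{theorem}

Call $G$ \emph{expanding} if $|\partial\lambda|\ge\xi d|\lambda|$ whenever $|\lambda|\le N/2$, and for every $\lambda$ if $t$ is odd.

\begin{theorem}\label{thm:ach}
Every expanding $G$ satisfies $\gap(W,r,t)\le D(G)/n\le(\Psi(G)+\theta^{\xi dN/4})/n$. There exist:
\begin{enumerate}
\item[(i)] expanding graphs of arbitrarily large girth;
\item[(ii)] for each $g\ge3$, an expanding graph with at least $n/d^{O(g)}$ cycles of length $g$ and no other cycle of length at most $2g$;
\item[(iii)] an expanding Steiner system, if $t\mid r(r+1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cyc}
We have $B=(1+o(1))t\epsilon/(2d)$. There are numbers $\Delta_\ell$, with $|\Delta_\ell|\le(O(\epsilon))^\ell$, such that every finite regular graph satisfies
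\[
\Big|\Psi(G)-nB-\sum_C\Delta_{|C|}\Big|\le\sum_C\epsilon^{1.1|C|},
\]
where $C$ ranges over its cycles. For fixed $\ell$, $\Delta_\ell/q_2^{(d-2)\ell}\to\omega_\ell$. If $\alpha+\beta>0$, there is a constant $\delta>0$ with $\Delta_\ell\ge(\delta\epsilon)^\ell$ for all $\ell\ge3$ and all large $d$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $n(td)^\ell$ cycles of length $\ell$. So the cycles of length at least $\ell$ contribute at most $n(\epsilon e^{o(d)})^\ell$ in Theorem~\ref{thm:cyc}, errors included. Theorem~\ref{thm:ach}(i) therefore gives $\gap\le B$. Since $\Psi^*\ge\Psi$, Theorem~\ref{thm:conv} gives $B-\gap\lesssim\epsilon^3$. This proves the asymptotic formula.

In case (a), every cycle contributes a positive amount, even after its error is subtracted. Thus $\Psi^*(G)\ge nB$ for all $G$.

In case (c), Theorem~\ref{thm:ach}(ii) gives $B-\gap\gtrsim\epsilon^g$. If $\omega_\ell>0$ for $\ell<g$, the shorter cycles contribute positively, so $B-\gap\lesssim\epsilon^g$.

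In case (b), a check $a$ lies in at most $\binom d2(t-1)^2$ triangles. Equality means that all checks meeting $a$ meet each other. By regularity, these checks and $a$ then form a component that is a Steiner system. So a connected graph that is not a Steiner system has at least $t/(3d)$ fewer triangles per coordinate than a Steiner system has. Now
\[
\Psi(G)/n=B+\Delta_3\cdot\#\{\text{triangles}\}/n+O(\epsilon^{3.2}),
\]
and $-\Delta_3$ is positive and of order $\epsilon^3$. Hence every such graph has $\Psi(G)/n$ larger than the value $D/n$ of the system in Theorem~\ref{thm:ach}(iii). Theorem~\ref{thm:conv} gives the lower bound in \eqref{eq:steiner}, and \eqref{eq:gap} gives the upper bound.
\end{proof}

\subsection{Converse Bound: Proof of Theorem~\ref{thm:conv}}

Let $X$ be as in \eqref{eq:gap}. Taking independent copies does not change $D(X)/n$. We may therefore assume $n>tr$, and enlarge the repair sets to size exactly $r$ while keeping them disjoint.

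For $i\notin S$ put $J_i(S)=D(X[S\cup\{i\}])-D(X[S])$. Given $Y[S]$, the density of $Y_i$ is $1+y\mu$, where $\mu=\E[X_i\mid Y[S]]$. It follows that $J_i$ is increasing in $S$, and that
\begin{equation}\label{eq:J}
J_i(S)\ge\tfrac12q_2\,\E\mu^2,\qquad J_i(S)\ge\E\ln(1+Y_im).
\end{equation}
The second bound is Gibbs' inequality. It holds for every $m$ with $|m|<1/\theta$ that is computed from $Y[S]$ and fresh randomness. Give the coordinates independent uniform times in $[0,1]$, and let $S_i$ be the set of coordinates earlier than $i$. Then $D(X)=\sum_i\E J_i(S_i)$.

We first treat one repair set. The number $b$ below measures how far it is from a parity check on uniform bits.

\begin{lemma}\label{lem:one}
Let $R$ be a repair set of $i$, let $a=R\cup\{i\}$, and let $\sigma_a\in\{\pm1\}$ be the sign of $\E X_a$. There are a number $b\ge0$ and a sign $s_a$, computed from $Y[R]$ and fresh randomness, with these properties.
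\begin{enumerate}
\item[(i)] Given $X$, the variable $s_a\sigma_aY_R$ is distributed as $X_i$ times a product of $r$ independent outputs for input $+1$.
\item[(ii)] $\Pr(X_a\ne\sigma_a)\le16b$ and $\Pr(s_a=-1\mid |Y_1|,\dots,|Y_n|)\le16b$.
\item[(iii)] Some $j\in R$ has $J_i(S)\ge\epsilon b/(2d^2)$ for all $S\supseteq R\setminus\{j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $R$ with $[r]$, and write $\langle\cdot\rangle$ for the uniform average on $\{\pm1\}^r$. Let $f$ be the density of $X[R]$, let $\phi$ be the repair function, and let $\chi(x)=x_1\cdots x_r$. Put $v=f\phi\chi$, so that $\bar v=\langle v\rangle=\E X_a$. Let $h$ be $v-\bar v$ truncated to $[-1,1]$, and define
\[
b=\langle(v-\bar v)h\rangle=\big\langle\min\{(v-\bar v)^2,|v-\bar v|\}\big\rangle .
\]
Then $\langle h^2\rangle\le b$. Also $f\le2+e$ for some $e\ge0$ with $\langle e\rangle\le b$, since $|v-\bar v|\ge f-1$. Condition on the magnitudes $\vartheta_j=|Y_j|$. Let $T$ be the noise operator that multiplies the monomial $x_c$ by $\vartheta_c$.

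(i) The sign of $Y_j$ is $X_jZ_j$. Draw independent signs $Z_j'$ with means $\vartheta_j$. Put $X'_j=X_jZ_jZ_j'$ and $s_a=\sigma_a\phi(X')\chi(X')$. Then $s_a\sigma_aY_R=\vartheta_R\,\phi(X')\chi(Z')$. We have
\[
\E[Z_j';\,Z_jZ_j'=-1]=0,\qquad \E[Z_j';\,Z_jZ_j'=1]=\vartheta_j .
\]
So, given $X$, the sign $\phi(X')\chi(Z')$ has mean $\vartheta_R\,\phi(X[R])=\vartheta_RX_i$, as required.

(ii) We may assume $b\le1/16$. Since $1=\langle|v|\rangle\le|\bar v|+\sqrt b+b$, we get $|\bar v|\ge1/2$. On the set $\mathcal F=\{\phi\chi\ne\sigma_a\}$ we then have $|v-\bar v|\ge1/2$, so $\langle1_{\mathcal F}\rangle\le4b$. The two probabilities are $\langle f1_{\mathcal F}\rangle$ and $\langle(T^2f)1_{\mathcal F}\rangle$. Each is at most $2\cdot4b+b$.

(iii) Let $\sA_j$ average over $x_j$, and let $\nabla_j=I-\sA_j$. Then $\sA_j(f\phi)=\chi\nabla_jv$. Checking on monomials gives $T\chi T\chi=\vartheta_RI$. For $p>0$, Cauchy--Schwarz gives $\langle u^2/p\rangle\ge\langle(Tu)^2/Tp\rangle$. Put $\mu_j=\E[X_i\mid Y[R\setminus\{j\}]]$. Taking $u=\chi T\sA_j(f\phi)$ and $p=T\sA_jf$, we obtain
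\[
\E[\mu_j^2\mid\vartheta]=\langle u^2/p\rangle\ge\vartheta_R^2\,\mathcal E_j,\qquad
\mathcal E_j\equiv\Big\langle\frac{(\nabla_jv)^2}{T^2\sA_jf}\Big\rangle .
\]
The martingale differences $h_j=\nabla_j\sA_{j+1}\cdots\sA_rh$ satisfy $|h_j|\le1$ and $\sum_j\langle h_j^2\rangle\le b$. Moreover $b=\sum_j\langle h_j\nabla_jv\rangle$. Hence
\[
b^2\le\Big(\sum_j\mathcal E_j\Big)\sum_j\langle h_j^2\,T^2\sA_jf\rangle\le\Big(\sum_j\mathcal E_j\Big)(r+2)b .
\]
Averaging over $\vartheta$ gives $\sum_j\E\mu_j^2\ge q_2^rb/(r+2)$. Now apply \eqref{eq:J}.
\end{proof}

\paragraph{Step 1: a regular graph.}
Let $b_i$ be the largest $b$ among the repair sets of $i$. Call a set $c$ \emph{biased} if $|\E X_c|\ge1/2$. Call $i$ \emph{good} if $b_i\le d^{-2}$ and every biased set $c\ni i$ with $|c|<1.4d$ contains a group of $i$. Otherwise $i$ is \emph{bad}. A \emph{good group} is a group of a good coordinate. By Lemma~\ref{lem:one}(ii), a symmetric difference of at most $td$ good groups is biased. Two facts follow.
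\begin{enumerate}
\item[(F1)] A good group is a group of each of its good members.
\item[(F2)] Distinct good groups $a,a'$ satisfy $|a\triangle a'|\ge d$.
\end{enumerate}
For (F2), let $a$ be a group of the good coordinate $i$. If $i\in a'$, both are groups of $i$. Otherwise $i$ lies in the biased set $a\triangle a'$.

Take as checks the good groups with no bad member. By (F1), each coordinate lies in at most $t$ checks, and two checks share at most one coordinate. Call a coordinate \emph{full} if it lies in $t$ checks, and \emph{deficient} otherwise.

Repeat the following $t$ times. Replace $X$ and its checks by $d$ independent copies. For each coordinate that lay in fewer than $t$ checks, add a check $a$ consisting of its $d$ copies, with $\sigma_a=1$. Copies keep their groups and their labels good, bad, full and deficient. The result is a regular graph $G$. The added checks need not be satisfied by $X$.

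A component containing an added check is not a Steiner system. Indeed, a check added to it in the last such round joins $d$ copies of a coordinate, and the older checks through different copies are disjoint. So a Steiner component has only full coordinates. It is also clean. To see this, note that a nonempty dual word $c$ with $|c|<1.4d$ is biased, so it contains a check $a$. The dual word $c\setminus a$ is too small to contain a check, so it is empty.

We use exact polymers on Steiner components and ordinary polymers elsewhere. Then $\E_+\ln L$ is the sum of $\Psi^*$ over the components, and it suffices to prove
\begin{equation}\label{eq:goal}
D(X)\ge\E_+\ln L=\sum_\Gamma\varphi(\Gamma)\E_+Y^\Gamma .
\end{equation}
For each polymer $P$, write its word as $\partial\lambda$ with $\lambda$ inside its support, and put $\sigma_P=\prod_{a\in\lambda}\sigma_a$. When the word is a check $a$, take $\lambda=\{a\}$.

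\paragraph{Step 2: comparison with the graph.}
We choose a test function $m_i$ for \eqref{eq:J}. Draw the signs $s_a$ of Lemma~\ref{lem:one} for the groups $a\subseteq S_i\cup\{i\}$ of $i$, using independent randomness. A cluster \emph{ends at} $i$ if $i$ is the latest coordinate in its words. It is a \emph{star} at $i$ if all its words are checks through $i$.

If $i$ is full, give a polymer $P$ with word $c\subseteq S_i\cup\{i\}$ the activity $\sigma_PY_c$, multiplied by $s_c$ if $c$ is a check through $i$. Give the other polymers activity zero. The partition function is affine in $Y_i$. Define $1+Y_im_i$ to be its ratio to its value at $Y_i=0$. This ratio is positive for $|Y_i|\le\theta$, and
\[
\ln(1+Y_im_i)=\sum_{\Gamma\text{ ends at }i}\varphi(\Gamma)\,s^\Gamma\sigma^\Gamma Y^\Gamma,
\]
where $s^\Gamma$ and $\sigma^\Gamma$ are the products of the signs. If $i$ is deficient, define $Y_im_i=\sum_as_a\sigma_aY_a$, summed over the groups $a\subseteq S_i\cup\{i\}$ of $i$.

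We claim that, with $n'$ the number of deficient coordinates,
\begin{equation}\label{eq:loss}
\sum_i\E\ln(1+Y_im_i)\ge\E_+\ln L-\epsilon\theta^{d/6}\sum_{i\text{ full}}b_i-e^{o(d)}\epsilon^2n' .
\end{equation}

By Lemma~\ref{lem:one}(i), the variables $s_a\sigma_aY_a$ for the groups of $i$ have the joint law of the $Y_a$ under $\E_+$. So at a full coordinate each star contributes exactly $\varphi(\Gamma)\E_+Y^\Gamma$. At a deficient coordinate, the groups and the checks of $G$ both form $t$ sets of size $d$ meeting only in $i$. Thus $\E\ln(1+Y_im_i)$ equals the total contribution of the stars ending at $i$, averaged over the times. Any other cluster ending there has at least $2d-2$ coordinates in its words. By \eqref{eq:mom}, omitting these costs $e^{o(d)}\epsilon^2$.

Now let $i$ be full, and let $\Gamma$ end at $i$ without being a star. Let $U$ be the union of its words that are checks through $i$. For each $j$ in a word of $\Gamma$, let $k_j$ be the number of words containing it. Put $k_j'=k_j$ for $j\in U$, and $k_j'=\max(k_j,2)$ otherwise. Then
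\[
\sum_j\min(k_j',2)\ge2d,\qquad \sum_jk_j'\ge\max(\|\Gamma\|,2.8d).
\]
If $U$ is empty, this holds because a word through $i$ has size at least $1.4d$. Otherwise $\Gamma$ has a check $a\ni i$ and a word $c$ that is not a check through $i$, and these give the first bound. For the second, either there is a third word, or $\sum k_j'=d+|c|+|c\setminus a|\ge2.8d$. Since $q_k\le q_2^{\min(k,2)/2}\theta^{\max(k-2,0)}$ and $q_2\le\theta^2$, we get
\[
\E_+Y^\Gamma\le Q(\Gamma)\equiv\prod_jq_{k_j'}\le\epsilon\,\theta^{\sum k_j'-2d}\le\epsilon\,\theta^{\|\Gamma\|/4}.
\]

The sign $s^\Gamma$ depends only on $Y[U]$ and fresh randomness. Average over the outputs outside $U$ given $X$, and then use Lemma~\ref{lem:one}(ii). This shows that deleting $s^\Gamma$ changes the expectation by at most $32tb_iQ(\Gamma)$. Next, $\E[\sigma^\Gamma Y^\Gamma\mid X]=\pm\E_+Y^\Gamma$, with the plus sign if $X_a=\sigma_a$ for all checks in the supports. Let $p_\Gamma$ be the probability that this condition fails. Then
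\[
\big|\E[s^\Gamma\sigma^\Gamma Y^\Gamma]-\E_+Y^\Gamma\big|\le32tb_iQ(\Gamma)+2p_\Gamma\E_+Y^\Gamma .
\]
If $\Gamma$ covers a deficient coordinate, its polymers are ordinary, so its words contain at least $2d-2$ coordinates. By \eqref{eq:mom}, the second terms of such clusters total at most $e^{o(d)}\epsilon^2n'$. For any other cluster, $p_\Gamma\le16t\sum b_j$, summed over the covered coordinates. Each cluster ends at exactly one coordinate, and \eqref{eq:KP} gives $\sum_{\Gamma\text{ covers }j}|\varphi(\Gamma)|\theta^{\|\Gamma\|/4}\le\theta^{d/5}$. Summing proves \eqref{eq:loss}.

\paragraph{Step 3: paying for the errors.}
Put $\Sigma_i=\E[J_i(S_i)-\ln(1+Y_im_i)]$. By \eqref{eq:J}, every choice of the times contributes a nonnegative amount. Hence $\Sigma_i\ge\E[J_i(S_i);\mathcal V]$ for any event $\mathcal V$ of the times on which $m_i$ vanishes identically. We show that $\sum_i\Sigma_i$ covers the two losses in \eqref{eq:loss}.

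Let $i$ be full. Take a repair set $R$ attaining $b_i$, and $j\in R$ as in Lemma~\ref{lem:one}(iii). Condition on the time of $i$ lying in $[e^{-9\tau},e^{-8\tau}]$ and on $S_i\cap R=R\setminus\{j\}$. This event has probability $e^{-o(d)}$. The word $R\cup\{i\}$ is then not contained in $S_i\cup\{i\}$. Every other word $c\ni i$ has at least $|c|/4$ coordinates outside $R\cup\{i\}$. So it is contained in $S_i\cup\{i\}$ with probability at most $e^{-2\tau|c|}$. By Lemma~\ref{lem:count}, with probability at least $1/2$ no word through $i$ is contained, and then $m_i=0$. Thus $\Sigma_i\gtrsim\epsilon b_i$, which covers the first loss.

Let $i$ be deficient. Then $m_i=0$ on the event $\mathcal V_i$ that $S_i\cup\{i\}$ contains no group of $i$. Call $c\ni i$ \emph{free} if $|c|\le2d$ and $c$ contains no group of $i$. For a free set, choose one element outside $c$ from each group and require it to be later than $i$. This gives
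\begin{equation}\label{eq:free}
\Pr(\mathcal V_i\text{ and }c\subseteq S_i\cup\{i\})\ge(3d)^{-t-1}.
\end{equation}
Put $M=\lceil\theta^{-d/2}\rceil\le2\epsilon^{-1/4}$. Suppose we have either one free biased set $c_1$, or $M$ free biased sets $c_k$ with $|c_k|\ge d$ and $|c_k\triangle c_l|\ge d$ for $k\ne l$. We claim that
\begin{equation}\label{eq:gain}
\Sigma_i\gtrsim\sum_kq_2^{|c_k|}.
\end{equation}
Fix $S$, and let all sums run over the $c_k\subseteq S\cup\{i\}$. Put $z=\frac18\sum\operatorname{sign}(\E X_{c_k})Y_{c_k}$. Then $|z|\le1/2$ and $\E z\ge\frac1{16}\sum q_2^{|c_k|}$. Also
\[
\E z^2\le\frac1{64}\sum_{k,l}q_2^{|c_k\cup c_l|}\le\frac{1+M\sqrt\epsilon}{64}\sum q_2^{|c_k|}.
\]
By \eqref{eq:J}, $J_i(S)\ge\E(z-z^2)\ge\frac1{32}\sum q_2^{|c_k|}$. With \eqref{eq:free} this proves \eqref{eq:gain}.

Every bad coordinate has $\Sigma_i\gtrsim\epsilon^{1.4}$. If $b_i>d^{-2}$, use Lemma~\ref{lem:one}(iii) and \eqref{eq:free} with $c=(R\setminus\{j\})\cup\{i\}$. Otherwise there is a free biased set of size less than $1.4d$, and \eqref{eq:gain} applies.

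A good deficient coordinate $i$ has a group $a$ containing a bad coordinate $j$. If $j$ lies in at most $M$ good groups, charge the loss at $i$ to $j$. A bad coordinate is charged at most $dM$ times, and $dM\epsilon^2e^{o(d)}\lesssim\epsilon^{1.75}$ is covered by its $\Sigma_j$.

Otherwise choose good groups $a_1,\dots,a_M\ne a$ through $j$, and put $c_k=a\triangle a_k$. By (F1), $i\notin a_k$, so $i\in c_k$. The set $c_k$ does not contain $a$, since $j\notin c_k$. If it contained another group $a'$ of $i$, then $|a'\triangle a_k|=2$, contrary to (F2). So the $c_k$ are free and biased, and (F2) gives the required sizes and distances. By \eqref{eq:gain}, $\Sigma_i\gtrsim M\epsilon^2$. Since $M$ is exponential in $d$, this covers the loss at $i$.

We have proved \eqref{eq:goal}, and hence the theorem. \qed

\subsection{Achievability: Proof of Theorem~\ref{thm:ach}}\label{sec:ach}

The first inequality is \eqref{eq:gap}. In an expanding graph, the sets $\lambda$ with $|\lambda|<N/2$ give distinct dual words, and each occurs once in $L$. All other terms of $L$ and of $\sum_cy_c$ have degree at least $\xi dN/2$. So the two sums differ by at most $2^{N+1}\theta^{\xi dN/2}$. By \eqref{eq:KP}, $|\ln L|\le N$. The second inequality follows.

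In the constructions below, $\xi$ is taken small enough in terms of $t$.

(i) Give each of $N$ checks $d$ sockets, and partition the sockets uniformly at random into sets of size $t$, the coordinates. Fix $\lambda$ with $k=|\lambda|\le N/2$. For $\lfloor dk/(4t)\rfloor$ steps, take an unused socket of $\lambda$ and reveal its partners. Whatever happened earlier, all partners lie outside $\lambda$ with probability at least $\max\{(3/7)^t,1-2tk/N\}$. Each such step yields an element of $\partial\lambda$. Binomial tail bounds give
\[
\Pr(|\partial\lambda|<2\xi dk)\le(k/N)^{\xi'dk}
\]
for some $\xi'(t)>0$. If $t$ is odd and $k>N/2$, count instead the steps whose partners all lie in $\lambda$. This gives the bound $e^{-\xi'dN}$. For large $d$, a union bound shows that the graph expands with constant $2\xi$, with probability tending to one as $N\to\infty$. The numbers of cycles of bounded lengths converge to independent Poisson variables \cite{CFMR}. So the girth exceeds any given bound with probability bounded away from zero.

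(ii) Take a graph from (i) with girth above $100g$. Greedily choose $n/d^{O(g)}$ paths $v_0a_1v_1\cdots a_gv_ga_{g+1}$ at mutual distance above $10g$. In each, replace the edges $a_1v_0$ and $a_{g+1}v_g$ by $a_1v_g$ and $a_{g+1}v_0$. Each switch creates one cycle of length $g$, and no other cycle of length at most $2g$ appears. Each check changes in at most one coordinate. So $|\partial\lambda|$ falls by at most $2|\lambda|$, and the graph is still expanding.

(iii) We use Wilson's theorem \cite{Wil}. Let $K$ be a set of integers greater than one. Suppose $N$ is large, $\gcd_{k\in K}(k-1)$ divides $N-1$, and $\gcd_{k\in K}k(k-1)$ divides $N(N-1)$. Then the pairs of an $N$-set can be partitioned into cliques with sizes in $K$.

With $K=\{t\}$, this gives systems $S(2,t,k)$ for $k=1+jt(t-1)$ and $k=t+jt(t-1)$, for all large $j$. For these $k$ the two greatest common divisors are $t-1$ and $t(t-1)$, because no prime divides $j(1+jt(t-1))$ for all large $j$. Let $K$ be a finite set of these $k>t$ with the same two divisors. When $t\mid r(r+1)$, the theorem applies to $K$ and $N=1+(t-1)d$. Fill each clique of size $k$ with an independently and uniformly relabelled $S(2,t,k)$. The result is a Steiner system.

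If $|\lambda|\le d/2$, then $|\partial\lambda|\ge d|\lambda|/2$ automatically. If $d/2<|\lambda|\le N/2$, then $\Omega(N^2)$ cliques meet both $\lambda$ and its complement. Each contains a $t$-set meeting $\lambda$ in an odd number of points, and this set becomes a block with probability $\Omega(1)$. If $t$ is odd, the same holds for every clique meeting $\lambda$, which handles $|\lambda|>N/2$. So $|\partial\lambda|=\Omega(N^2)$ except with probability $e^{-\Omega(N^2)}$. A union bound over the $2^N$ sets completes the proof. \qed

\section{The Cost of a Cycle}\label{sec:cyc}

We now prove Theorem~\ref{thm:cyc}. We may assume that $G$ is connected.

\subsection{Summing over cycles}

Let $A$ be a finite connected set of checks in a regular graph, possibly infinite. Let $G[A]$ be the Tanner graph of these checks, and $g(A)$ its girth. Let $w(A)$ be the sum of $\varphi(\Gamma)\E_+Y^\Gamma$ over the clusters whose supports have union $A$. It depends only on $G[A]$, and $\Psi(G)=\sum_Aw(A)$.

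If $G[V]$ has at most one cycle, every connected $\lambda\subseteq V$ has $|\partial\lambda|\ge(d-2)|\lambda|$ and is a polymer. Hence
\begin{equation}\label{eq:F}
\sum_{A\subseteq V}w(A)=F(V)\equiv\E_+\ln\sum_{\lambda\subseteq V}Y_{\partial\lambda}.
\end{equation}

By \eqref{eq:KP}, we always have $|w(A)|\le\theta^{\xi d|A|/2}$. Fix a constant $K$ with $\theta^{\xi K/2}\le q_2^2$. We claim that
\begin{equation}\label{eq:w}
|w(A)|\le(\epsilon e^{o(d)})^{|A|}\quad\text{if $G[A]$ has at most one cycle or $|A|\le Kg(A)$.}
\end{equation}
Form a graph on $A$ by joining the checks through each coordinate by a path. Its girth is at least $g(A)$. A graph with $k$ vertices and at least $2k$ edges has a cycle of length $O(\log k)$, so in both cases our graph has $O(|A|)$ edges. Therefore at least $(d-O(1))|A|$ coordinates lie in exactly one check of $A$. Each belongs to a word of every cluster counted in $w(A)$, and \eqref{eq:mom} gives \eqref{eq:w}.

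Let $\mathbb T$ be the universal cover of $G$. Consider the finite connected sets $A'$ of checks of $\mathbb T$, up to deck transformations. Each covers $1+r|A'|$ coordinates. Thus, for a fixed coordinate $i$ and check $a$ of $\mathbb T$,
\begin{equation}\label{eq:tree}
\sum_{[A']}w(A')=n\sum_{A'\text{ covers }i}w(A')-rN\sum_{A'\ni a}w(A')=nB .
\end{equation}
For the last equality, \eqref{eq:F} identifies the two sums with the limiting changes in $F$ when we insert the checks through $i$, or the check $a$. On a tree these changes are the two expectations in \eqref{eq:B}. A single check has
\[
w=\E_+\ln(1+Y_a)=\sum_{k\ge1}\frac{q_{2k}^d}{2k(2k-1)}=(1+o(1))\frac\epsilon2 .
\]
Together with \eqref{eq:w}, this gives $B=(1+o(1))t\epsilon/(2d)$.

Let $\hat w(A)$ be $w(A)$ minus the sum of $w(A')$ over the classes $[A']$ with image $A$. It depends only on $G[A]$, and vanishes when $G[A]$ is a tree. By \eqref{eq:tree}, $\Psi(G)-nB=\sum_A\hat w(A)$. When $G[A]$ has one cycle, $\hat w(A)$ also obeys the bound in \eqref{eq:w}.

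Let $\mathbb U_\ell$ be the connected infinite regular graph with exactly one cycle, of length $\ell$. Define $\Delta_\ell$ as the sum of $\hat w(A')$ over its finite connected sets $A'$ containing that cycle. Each cycle $C$ of $G$ gives a covering $\mathbb U_{|C|}\to G$. The sets $A$ in which $C$ is the only cycle lift uniquely and isomorphically. Every other set $A'$ in the sum has an image with at least two cycles.

It follows that $\Psi(G)-nB-\sum_C\Delta_{|C|}$ is a signed sum of three kinds of terms: $w(A)$ in $G$, $w(A')$ in $\mathbb T$, and $\hat w(A')$ in some $\mathbb U_{|C|}$. In each, the image $A$ in $G$ has at least two cycles. So $G[A]$ contains either three internally disjoint paths with common ends, or two cycles sharing at most one vertex. Writing $\ell=g(A)\ge3$, we get $|A|\ge\frac32\ell-1\ge\frac76\ell$.

Charge each term to a shortest cycle of its image. A given cycle is charged with at most $d^{O(k)}$ terms having $k$ checks. Its total charge is at most
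\[
\sum_{k\ge7\ell/6}(\epsilon e^{o(d)})^k+\sum_{k>K\ell}\big(d^{O(1)}\theta^{\xi d/2}\big)^k\le\epsilon^{1.1\ell}.
\]
This proves the expansion in Theorem~\ref{thm:cyc}.

\subsection{Evaluating $\Delta_\ell$}

The cycle of $\mathbb U_\ell$ lifts to a doubly infinite path in $\mathbb T$. Let $R_\ell$ be the sum of $w(A)$ over the sets containing the cycle. Let $P_k$ be the sum of $w(A')$ over the sets meeting the path in a given interval of $k$ checks. Then
\[
\Delta_\ell=R_\ell-\ell\sum_{k\ge\ell}P_k .
\]

We evaluate these sums by M\"obius inversion of \eqref{eq:F} over the checks of the cycle or interval. Including the attached trees replaces each output by its posterior mean given its tree. These means are independent outputs of symmetric channels, and they differ from the original outputs by $O(\theta_1^r)$.

Let $\nu_1$ be the resulting output law, for uniform input, at a coordinate of the cycle. It is supported in $[-\theta_1,\theta_1]$ and tends to $\nu$. Let $\nu_2$ be the law of the product $u$ of the other $d-2$ outputs in a check. It is symmetric, with
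\[
|u|\le\zeta\equiv\theta_1^{d-2},\qquad \bar\epsilon\equiv\int u^2d\nu_2=(1+o(1))q_2^{d-2}.
\]
Deleting a check amounts to setting its $u$ to zero. Let $\tilde\E$ integrate each $y_k$ against $\nu_1$ and each $u_k$ against the signed measure $\nu_2-\delta_0$. The output density of the ring is
\[
Z=\tr(M_\ell\cdots M_1),\qquad M_k=\begin{pmatrix}1&y_k\\u_ky_k&u_k\end{pmatrix},
\]
and M\"obius inversion gives $R_\ell=\tilde\E[Z\ln Z]=\frac{d}{dz}\tilde\E Z^z\big|_{z=1}$.

The matrix with parameters $y,u$ sends $(1,m)$ to $(1+ym)(1,\psi(m))$, where $\psi(m)=u(y+m)/(1+ym)$. This map sends the closed unit disc into $|m|\le\zeta$. Let $\Phi$ be the composition around the ring, $m^*$ its fixed point in the disc, and $\rho=\Phi'(m^*)$. The matrix product has eigenvalues $\Lambda$ and $\Lambda\rho$, where $\Lambda$ is the product of the factors $1+y_km$ along the orbit of $m^*$. Hence
\[
Z^z=\sum_{j\ge0}e_j(z)\frac{\Lambda^z\rho^j}{1-\rho},\qquad e_j(z)=\binom zj-\binom z{j-1}.
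\]

We use a trace formula of the kind in \cite{Rue}. On the Hardy space $H^2$ of the unit disc, the operator $h\mapsto f\cdot(h\circ\Phi)$, with $f$ analytic on the closed disc, has trace
\[
\sum_k[m^k]f\Phi^k=\frac1{2\pi i}\oint\frac{f(m)\,dm}{m-\Phi(m)}=\frac{f(m^*)}{1-\rho}.
\]
Define $\cT_j(z)h(m)=\tilde\E[(1+ym)^z\psi'(m)^jh(\psi(m))]$. Independence gives
\[
\tilde\E Z^z=\sum_je_j(z)\tr\cT_j(z)^\ell .
\]

Write $h=\sum h_km^k$. The coefficient $h_k$ enters $\cT_jh$ with the factor $\tilde\E u^{j+k}$. This factor vanishes unless $j+k$ is positive and even, and is then at most $\bar\epsilon\zeta^{j+k-2}$. Uniformly for $|z-1|\le1$, the trace norm of $\cT_j$ is therefore at most $\bar\epsilon\,O(1)^j\zeta^{j-2}$ for $j\ge3$. For $j=0,1,2$, the operator $\cT_j/\bar\epsilon$ converges in trace norm to the rank one operator
\[
h\mapsto h_{2-j}\int(1+ym)^{z-2-j}(1-y^2)^j(y+m)^{2-j}\,d\nu(y).
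\]
The traces of these three limits are, respectively,
\[
1+2(z-2)q_2+\binom{z-2}2q_4,\qquad 1+(z-4)q_2-(z-3)q_4,\qquad\beta .
\]
At $z=1$ they equal $\beta,\alpha,\beta$.

Since $\beta>0$, on a fixed disc about $z=1$ the operators $\cT_0/\bar\epsilon$ and $\cT_2/\bar\epsilon$ have simple leading eigenvalues $\mu_0(z)$ and $\mu_2(z)$. These are analytic and converge uniformly to the values above. The remaining spectral parts have trace norm $o(1)$. Uniformly in $\ell$ and $z$,
\[
\tilde\E Z^z=\bar\epsilon^{\,\ell}\Big(\mu_0(z)^\ell+\frac{z(z-3)}2\mu_2(z)^\ell+O\big(o(1)^\ell\big)\Big)+(z-1)\tr\cT_1(z)^\ell .
\]
At $z=1$ the left side vanishes, since $Z$ is affine in each $u_k$. Letting $\ell\to\infty$ with $d$ fixed forces the exact equality $\mu_0(1)=\mu_2(1)\equiv\mu=\beta+o(1)$. This equality is what allows us to control long cycles. Differentiating at $z=1$, with Cauchy's estimate for the error, gives
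\[
R_\ell=(\bar\epsilon\mu)^\ell\Big(\ell\,\frac{2q_2-\frac32q_4+o(1)}{\beta}-\frac12\Big)+\tr\cT_1(1)^\ell .
\]

For an interval of $k$ checks, the density $Z$ is the product of the $k+1$ factors $1+y_jm$ along the orbit starting at $m=0$. So $\tilde\E Z^z=(\cT_0(z)^kf_z)(0)$, where $f_z(m)=\int(1+ym)^zd\nu_1$. Now $\cT_0(z)1=0$ and $f_1=1$, so
\[
P_k=(\cT_0(1)^k\dot f)(0),\qquad \dot f(m)=\int(1+ym)\ln(1+ym)\,d\nu_1 .
\]
The coefficient of $m^2$ in $\dot f$ tends to $q_2/2$. The leading spectral projection of $\cT_0(1)$ tends to $h\mapsto h_2\beta^{-1}\int(y+m)^2(1+ym)^{-1}d\nu$. Hence $P_k=(\bar\epsilon\mu)^k(q_2^2/(2\beta)+o(1))$, uniformly in $k$. Altogether, uniformly in $\ell$,
\[
\Delta_\ell=(\bar\epsilon\mu)^\ell\Big(\ell\big(\kappa/\beta+o(1)\big)-\frac12\Big)+\tr\cT_1(1)^\ell .
\]
This gives the upper bound on $|\Delta_\ell|$ and the limit $\omega_\ell$ for fixed $\ell$.

Finally, suppose $\alpha+\beta>0$, and choose $\beta'$ with $|\alpha|<\beta'<\beta$. For large $d$, the resolvent of $\cT_1(1)/\bar\epsilon$ is uniformly bounded on and outside the circle of radius $\beta'$. So $|\tr\cT_1(1)^\ell|=O((\bar\epsilon\beta')^\ell)$. Since $\kappa>0$, we get $\Delta_\ell\ge(\bar\epsilon\mu)^\ell$ for all $\ell$ beyond a constant. For the finitely many smaller $\ell$, use $\omega_\ell>0$. This completes the proof of Theorem~\ref{thm:cyc}. \qed

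\section{Conclusion}
For large locality, we have found the exact capacity of binary codes with availability in two noise regimes. The optimal inner codes have growing girth in one regime and as many triangles as possible in the other.

Several questions remain. We have not determined the capacity exactly on BSC($p$) for $p_3\le p\le p_\infty$, or for $p<p_3$ when $t\nmid r(r+1)$. Theorem~\ref{thm:cyc} relates these cases to maximizing the number of short odd cycles in a regular graph. For $t\ge3$ we do not know which Steiner system attains the minimum in \eqref{eq:steiner}. Our threshold $r_0$ is not explicit. The proof also uses $\theta<1$, so the erasure channel needs a separate argument.

\end{document}
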